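# Autoregressive Spectral Estimates without Spectral Bounds: Least Squares, Nonlinear Vector Series and Large Autocovariance Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the spectral density estimator obtained by fitting an autoregression (AR) of order $p$ by ordinary least squares. The data are $n$ observations of a strictly stationary, mean zero, $r$-dimensional series with nonsingular innovation covariance. We prove risk bounds that involve no upper or lower bound on the spectrum. The loss is a bounded squared relative error, averaged over frequencies and eigenvalues.

For every such Gaussian series, the risk is at most a universal constant times $\beta_p+p(r+\log n)(\log n)/n$, where $\beta_p$ is the relative excess prediction error of the best AR($p$) model. For nonlinear series whose Wold innovations have summable physical dependence measures of order four, the second term becomes $r^2p\log^3(en/p)/n$, times a factor depending only on that sum. The same bounds hold for the AR-based estimator of the full autocovariance matrix, in the corresponding eigenvalue-averaged loss.

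Over AR($p$) models, the spectral rates are minimax up to logarithms, in every dimension for Gaussian series and in fixed dimension for nonlinear series. In fixed dimension, uniform consistency over these models holds exactly when $p=o(n)$. The Yule–Walker estimator is not uniformly consistent even over AR(1) models.

**Keywords:** Nonlinear time series, Spectral density, Vector autoregression, Least squares, Covariance matrix estimation

## 1 Introduction

Suppose that we observe $X_1,\dots,X_n$ from a stationary series in $\mathbb R^r$ with mean zero and autocovariances $\gamma_k=E[X_tX_{t-k}']$. The objects of interest are the spectral density

$$f(\lambda)=(2\pi)^{-1}\sum_{k=-\infty}^{\infty}\gamma_ke^{\mathrm ik\lambda}\tag{1}$$

and the $nr\times nr$ autocovariance matrix

$$\Gamma_n=[\gamma_{i-j}]_{i,j=1}^n.\tag{2}$$

If the autocovariances are not summable, $f$ denotes the density of the absolutely continuous part of the spectral measure.

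Berk (1974) proved that a least squares AR($p$) fit estimates $f$ consistently for linear series, with $p^3=o(n)$. Shibata (1981) studied its integrated relative squared error, and Lewis and Reinsel (1985) extended Berk's results on the coefficients to vector series. Wang and Politis (2021) removed the linearity assumption, working with the Yule–Walker fit and $p=O(n^\gamma)$, $\gamma<1/3$. They deduced the consistency of the AR-based estimator of $\Gamma_n$ proposed by McMurry and Politis (2015, Rejoinder), and left the multivariate case open. More recently, Jirak and Köstenberger (2024) obtained sharp oracle inequalities for predicting nonlinear series, with more than eight moments and orders below $\sqrt n$.

In these results $f$ is bounded above and away from zero, and the constants depend on the two bounds. Yet practitioners turn to AR estimates for spectra with strong peaks and a wide dynamic range; see Kay (1988) and the discussion in Wang and Politis (2021). The guarantees thus deteriorate in the situation for which the method is recommended.

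Several authors have addressed parts of this problem. Dahlhaus (1988) introduced asymptotics in which peaks sharpen with $n$, and showed the value of data tapers in that setting. Simchowitz et al. (2018) analyzed least squares without mixing conditions. They treat correctly specified linear systems with independent noise, and their bounds depend on Gramian matrices of the system. Ostrovskii (2024) obtained bounds free of any condition on the roots for a different problem, that of denoising a solution of an unknown linear recurrence.

We show that Berk's least squares estimator, without tapering or regularization, needs no bounds on the spectrum when its error is measured in a bounded, integrated, relative loss. For Gaussian series with nonsingular innovation covariance, the constant in our risk bound is universal. For nonlinear series it depends only on a fourth-order dependence measure of the innovations. The order may be nearly proportional to $n$, and the dimension may grow. To our knowledge, no such bound was available for this estimator, even for univariate Gaussian autoregressions of growing order.

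Our loss is weaker than the supremum norm used by Wang and Politis (2021), so their theorem is not a special case of ours. Remark 1 explains why the supremum norm has to be given up in this generality.

The usual proofs first show that the sample covariance matrix and the fitted coefficients are close to their population versions. We do neither. Instead, we show that least squares satisfies a one-sided form of the Yule–Walker moment equations, up to one correction term. Stationarity alone then confines the influence of that term to the end of the record.

Section 2 defines the estimators and the loss. Section 3 contains the results on spectral estimation, and Section 4 applies them to $\Gamma_n$. Section 5 gives examples and open questions. The proofs are in the Appendices.

## 2 Construction of the estimators and the loss function

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\rho(\cdot)$ for the operator norm, $\preceq$ for the Loewner order and $B$ for the backshift operator. Functions of $z$ are evaluated at $z=e^{\mathrm i\lambda}$, and $d\mu=d\lambda/2\pi$ on $[-\pi,\pi]$. The letters $C$ and $c_0$ denote positive universal constants that may change from line to line.

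**Assumption A.** The series $\{X_t\}$ is strictly stationary with mean zero and finite second moments. The covariance matrix $\Sigma$ of its linear one-step prediction error, given the infinite past, is nonsingular.

Let $Z_t$ be that prediction error multiplied by $\Sigma^{-1/2}$, so that $Z_t\sim WN(0,I)$. By the Wold decomposition, $X_t$ is the sum of $\Psi(B)Z_t$ and a linearly deterministic series orthogonal to $\{Z_t\}$. Moreover, $2\pi f=\Psi\Psi^*$ is positive definite almost everywhere (Wiener and Masani 1957).

Let $\Phi_p(B)X_t$, with $\Phi_p(0)=I$, be the error of the best linear predictor based on $p$ lags, and let $\Sigma_p$ be its covariance. The polynomial $\det\Phi_p$ has no zero in the closed unit disc (Whittle 1963). Put

$$b=\Sigma^{-1/2}\Phi_p,\qquad e_t=b(B)X_t,\qquad \beta_p=r^{-1}\operatorname{tr}(\Sigma^{-1}\Sigma_p)-1 .$$

The sequence $\beta_p$ decreases to zero, and $\beta_p=0$ for an AR($p$) series. Since $e_t-Z_t$ is orthogonal to $Z_t$,

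$$E|e_t-Z_t|^2=r\beta_p.\tag{3}$$

For $1\le p<n$, let $m=n-p$ and $Y_t=(X_t',\dots,X_{t-p+1}')'$, and define

$$S=\frac1m\sum_{t=p+1}^n\binom{X_t}{Y_{t-1}}\binom{X_t}{Y_{t-1}}',\qquad G=\frac1m\sum_{t=p}^{n-1}Y_tY_t'.$$

Let $\mathcal E$ be the event that $S$ is invertible. On $\mathcal E$, regress $X_t$ on $Y_{t-1}$ for $p<t\le n$. This gives $\hat\Phi(z)=I-\hat\phi_1z-\dots-\hat\phi_pz^p$ and the residual covariance $\hat\Sigma$, with divisor $m$. The spectral estimator is

$$\hat f_p(\lambda)=(2\pi)^{-1}\hat\Phi(e^{\mathrm i\lambda})^{-1}\,\hat\Sigma\,\{\hat\Phi(e^{\mathrm i\lambda})^*\}^{-1}.\tag{4}$$

It is defined at all but finitely many frequencies. Off $\mathcal E$ we set $\hat f_p=I$.

Let $\tau(x)=(x-1)/(x+1)$. For positive definite $k\times k$ matrices $A_1,A_2$, let $x_1,\dots,x_k$ be the eigenvalues of $A_1^{-1}A_2$, and put

$$\Delta(A_1,A_2)=\frac1k\sum_{i=1}^k\tau(x_i)^2,\qquad L(f,g)=\int\Delta(f(\lambda),g(\lambda))\,d\mu.\tag{5}$$

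For $r=1$ this is simply

$$L(f,g)=\int\Big(\frac{f-g}{f+g}\Big)^2d\mu .$$

The loss lies in $[0,1]$, and it tends to zero exactly when $g/f\to1$ in measure. Troughs of the spectrum therefore count as much as peaks.

**Lemma 1.** *The function $\Delta$ is symmetric, and is unchanged when both arguments are inverted or subjected to the same congruence. Furthermore:*

*(i) $\Delta(A_1,A_3)\le4\Delta(A_1,A_2)+4\Delta(A_2,A_3)$, and likewise for $L$.*

*(ii) If $A_1^0,A_2^0$ are the restrictions of the two Hermitian forms to a subspace of dimension $k_0$, then*
$$0\le k\Delta(A_1,A_2)-k_0\Delta(A_1^0,A_2^0)\le2(k-k_0).$$

*(iii) If $U,U_0$ are random vectors with $EUU^*=A_1$ and $EU_0U_0^*=I$, then $k\Delta(A_1,I)\le2E|U-U_0|^2$.*

Let $f_b=(2\pi b^*b)^{-1}$. By (3) and the Wold decomposition, $\int|b\Psi-I|^2d\mu\le r\beta_p$. Applying part (iii) at each frequency with $U=b\Psi U_0$ gives the bias bound

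$$L(f_b,f)\le2\beta_p.\tag{6}$$

**Remark 1.** Consider two Gaussian AR(1) series with unit innovation variance and coefficients $-1+h$ and $-1+2h$. As $h\to0$, the Kullback–Leibler divergence between the laws of $n$ observations tends to a finite constant that does not depend on $n$. The values of $f(\pi)$ differ by a factor of four, and the ratio of the two values of $\rho(\Gamma_n)$ tends to two. Without spectral bounds, no estimator can therefore be uniformly consistent in supremum relative error for $f$, or in relative operator norm for $\Gamma_n$.

## 3 Consistency of the least squares spectral estimator

A Yule–Walker fit reproduces the sample autocovariances up to lag $p$. A least squares fit cannot in general reproduce $S$, which need not be Toeplitz. To obtain a substitute, define on $\mathcal E$

$$a(z)=\hat\Sigma^{-1/2}\hat\Phi(z),\qquad (d_0,\dots,d_{p-1})=\frac{Y_n'G^{-1}}{(m+Y_n'G^{-1}Y_n)^{1/2}},\qquad d(z)=\sum_{j=0}^{p-1}d_jz^j,$$

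where each $d_j$ is a row of length $r$. Thus $(2\pi\hat f_p)^{-1}=a^*a$, and $d$ is the normalized gain of recursive least squares.

**Lemma 2.** *On $\mathcal E$, every real $1\times r$ polynomial $c$ of degree at most $p$ satisfies*

$$\int c\,(a^*a+d^*d)^{-1}c^*\,d\mu\le\frac1m\sum_{t=p+1}^n\{c(B)X_t\}^2 .$$

This lemma is deterministic. It rests on the near-Toeplitz structure of $S$ that Morf et al. (1977) used to design fast algorithms. The next lemma controls the correction $d$.

**Lemma 3.** *For every strictly stationary series in $\mathbb R^r$,*

$$E\Big[\mathbb 1_{\mathcal E}\,\frac1m\sum_{t=p}^{n-1}(n-t)\{d(B)X_t\}^2\Big]\le rp .$$

**Remark 2.** Without the weights $n-t$, the quantity in brackets would be the leverage of $Y_n$ among $Y_p,\dots,Y_n$. One should not expect this to be small. When $p$ roots of a univariate autoregression merge near $1$, the regressors resemble polynomials in $t$, whose endpoint leverage is of order $\min(1,p^2/n)$. Lemma 3 says that $d(B)X_t$ nevertheless has little energy in the first half of the record. This is what allows orders beyond $\sqrt n$.

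To pass from energies to frequency responses we need a condition on the innovations. We use the physical dependence measure of Wu (2005).

**Assumption B.** We have $Z_t=g(\epsilon_t,\epsilon_{t-1},\dots)$ for a measurable $g$ and i.i.d. $\epsilon_t$. Let $Z_t^{\{j\}}$ be $Z_t$ with $\epsilon_j$ replaced by an independent copy, and put $\delta(t)=\sup_{|v|=1}\|v'(Z_t-Z_t^{\{0\}})\|_{L^4}$. Then $\Theta=\sum_{t\ge0}\delta(t)<\infty$.

Necessarily $\Theta\ge1$. A Gaussian series satisfying Assumption A also satisfies Assumption B, with $\epsilon_t=Z_t$ and $\Theta=12^{1/4}$.

For an integer $N>p$, let $z_k=e^{2\pi\mathrm ik/N}$ for $0\le k<N$, and let $\xi_k=N^{-1/2}\sum_{t=1}^NZ_tz_k^t$. Let $\mathcal R$ be the class of rational matrix functions that have McMillan degree at most $D=50rp$ and no pole on the unit circle. Write $\|R\|^2=\sum_k|R(z_k)|^2$.

**Lemma 4.** *Under Assumptions A and B there is a random variable $V_N$ such that, simultaneously for all $r\times1$ functions $w\in\mathcal R$ and all $r\times r$ functions $R\in\mathcal R$,*

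$$\Big|\sum_kw(z_k)^*\xi_k\Big|\le V_N^{1/2}\|w\|,$$

$$\Big|\sum_k\operatorname{tr}\{R(z_k)^*(\xi_k\xi_k^*-I)\}\Big|\le V_N^{1/2}\|R\|+V_N\max_k\rho(R(z_k)),$$

*and $EV_N\le C\Theta^4r^3p\log^3(eN/p)$. For a Gaussian series, $V_N$ can be chosen with $EV_N\le Crp(r+\log N)\log N$.*

We now bound from below the energy of any filtered version of the data, even when the filter depends on the data. Put

$$\psi(x)=\frac{x}{1+x\tau(x)^2/4},\qquad W_N=V_N+\sum_{t=1}^N|e_t-Z_t|^2+r^2p .$$

The function $\psi$ is a bounded minorant of $x$ on $[0,\infty)$, tangent to it at $x=1$. Functions of Hermitian matrices are defined spectrally.

**Lemma 5.** *Under Assumptions A and B, the following holds simultaneously for all real matrix polynomials $c$ with $r$ columns and degree at most $p$. With $H=(cb^{-1})^*(cb^{-1})$,*

$$\sum_{t=p+1}^N|c(B)X_t|^2\ge\sum_{t=1}^N|e_t|^2+N\int\operatorname{tr}\{\psi(H)-I-\tau(H)^2\}\,d\mu-CW_N.\tag{7}$$

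*If $c$ has a single row, then*

$$N\int\min(1,|cb^{-1}|^2)\,d\mu\le C\sum_{t=p+1}^N\{c(B)X_t\}^2+CW_N.\tag{8}$$

These lemmas combine to give the main result.

**Theorem 1.** *Suppose that Assumption A holds and $1\le p<n$.*

*(i) If Assumption B holds, then*

$$E[\mathbb 1_{\mathcal E}L(\hat f_p,f)]\le C\varepsilon_p\quad\text{and}\quad P(\mathcal E^c)\le Cr\varepsilon_p,\qquad\text{where}\quad\varepsilon_p=\beta_p+\Theta^4\,\frac{r^2p}{n}\log^3\frac{en}{p}.\tag{9}$$

*(ii) If the series is Gaussian, then*

$$E\,L(\hat f_p,f)\le C\Big\{\beta_p+\frac{p(r+\log n)\log n}{n}\Big\}.\tag{10}$$

*The constant $C$ does not depend on $n$, $p$, $r$ or the series.*

The next theorem gives the corresponding lower bound. It also shows that the choice between least squares and Yule–Walker matters. Its second part is an extreme form of the Yule–Walker bias near the unit circle described by Tjøstheim and Paulsen (1983).

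**Theorem 2.** *(i) For all $n,p,r$, every estimator $\bar f$ with positive definite values satisfies*
$$\sup E\,L(\bar f,f)\ge c_0\min(1,rp/n),$$
*where the supremum is over Gaussian AR($p$) series in $\mathbb R^r$ satisfying Assumption A.*

*(ii) Let $r=1$ and $n\ge2$. Let $\hat f^{YW}_p$ be the Yule–Walker estimator based on the sample autocovariances with divisor $n$, centered or not. For the Gaussian AR(1) series with variance one and coefficient $\phi$,*
$$\lim_{\phi\downarrow-1}E\min_{1\le p<n}L(\hat f_p^{YW},f)=1 .$$

Theorems 1(i) and 2(i) give at once the exact condition on the order.

**Corollary 1.** *Fix $r$ and $\Theta_0\ge2$, and let $p=p_n<n$. Consider all series satisfying Assumptions A and B with $\beta_p=0$ and $\Theta\le\Theta_0$. The supremum of $E\,L(\hat f_p,f)$ over this class tends to zero if $p/n\to0$. If $p/n\not\to0$, no estimator has this property.*

The order can be chosen from the data by the method of Lepski (1990). Let $n\ge3$ and $v_p=r^2p(\log n)^5/n$, and suppose that $v_1\le1$. Let $\mathcal G$ be the set of orders $p\in\{1,2,4,\dots\}$ with $v_p\le1$. Define $\hat p$ as the least $p\in\mathcal G$ such that $L(\hat f_p,\hat f_k)\le v_k$ for all $k\in\mathcal G$ with $k\ge p$.

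**Corollary 2.** *Under Assumptions A and B, with probability at least $1-Cr\Theta^4/\log n$,*
$$L(\hat f_{\hat p},f)\le9\min_{p\ge1}\{\beta_p\log^2n+v_p\}.$$

## 4 Consistency of the AR-based autocovariance matrix estimator

Call $g$ an AR($p$) density if $g^{-1}$ is an everywhere positive definite trigonometric polynomial of degree at most $p$ with real coefficient matrices. By the matrix Fejér–Riesz theorem, $g$ is then the spectral density of a causal autoregression of order at most $p$. Let $\Gamma_n(g)$ be its autocovariance matrix.

If $\det\hat\Phi$ has no zero on the unit circle, or if $\mathcal E$ fails, then $\hat f_p$ is an AR($p$) density and we set $\hat\Gamma_n^{AR}=\Gamma_n(\hat f_p)$. Otherwise we first replace $\hat f_p$ by $(\hat f_p^{-1}+hI)^{-1}$. Here $h$ is the largest of $1,\frac12,\frac14,\dots$ for which the loss $L$ between the two is at most $1/n$. The matrix $\hat\Gamma_n^{AR}$ is always positive definite and block Toeplitz.

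**Theorem 3.** *Under Assumption A, every AR($p$) density $g$ satisfies*

$$\Delta(\Gamma_n(g),\Gamma_n)\le C\{L(g,f)+\beta_p+rp/n\}.$$

*Consequently, under their respective assumptions, (9) and (10) remain true with $\Delta(\hat\Gamma_n^{AR},\Gamma_n)$ in place of $L(\hat f_p,f)$.*

**Remark 3.** Theorem 3 measures how well $\hat\Gamma_n^{AR}$ whitens the series. For $0<h\le1$, the fraction of eigenvalues of $(\hat\Gamma_n^{AR})^{-1}\Gamma_n$ outside $[(1+h)^{-1},1+h]$ is at most $9h^{-2}\Delta(\hat\Gamma_n^{AR},\Gamma_n)$. The condition number of $\Gamma_n$ does not enter the bound.

## 5 Examples and Discussion

### 5.1 Examples

- **Short-range dependent nonlinear series.** Let $r=1$. Suppose that $X_t$ itself has summable physical dependence measures of order four and that $f>0$. The autocovariances are then summable, and by the Wiener–Lévy theorem so are the AR($\infty$) coefficients. Hence Assumption B holds. This class contains that of Wang and Politis (2021). Both estimators are consistent in our losses whenever $p\to\infty$ and $p/n\to0$.

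- **Sharp peaks.** Let $U_t$ satisfy Assumptions A and B, and let $X_t=A(B)^{-1}U_t$. Here $A$ is a matrix polynomial of degree $k$ with $A(0)=I$, whose determinant has no zero in the closed unit disc. The two series have the same innovations, and $\beta_{p+k}(X)\le\beta_p(U)$. The peaks thus cost only $k$ additional lags in our bounds, however high, narrow or clustered they are.

- **Long memory.** Let $r=1$ and $X_t=(1-B)^{-h}Z_t$, where $|h|<1/2$ and the white noise $Z_t$ satisfies Assumption B. The partial autocorrelations are $h/(k-h)$ (Hosking 1981), so $\beta_p\le C/p$. Taking $p\asymp(n/\log^3n)^{1/2}$ gives a risk of at most $C\Theta^4(\log^3n/n)^{1/2}$, uniformly in $h$.

### 5.2 Discussion

Theorem 1 supports the use of AR estimates for spectra with a wide dynamic range, and it covers vector series. Least squares and Yule–Walker are asymptotically equivalent for a fixed autoregression, but only least squares retains its accuracy uniformly as the roots approach the unit circle.

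We do not know whether the logarithmic factors are needed, or whether $r^2$ can be replaced by $r$ in (9) without Gaussianity. We have taken the mean to be known. Finally, our results say nothing about an individual frequency. A pointwise limit theory whose conditions involve only the spectrum near that frequency would be a natural next step.

## Appendices

### Lemma 1

*Proof.* The invariances follow from the definition and $\tau(1/x)=-\tau(x)$. For $0<s<1$, let $\nu_{ij}(s)$ count the eigenvalues $x$ of $A_i^{-1}A_j$ with $\tau(x)>s$. Then

$$k\Delta(A_1,A_2)=\int_0^12s\{\nu_{12}(s)+\nu_{21}(s)\}\,ds .$$

By the Courant–Fischer theorem, $\nu_{ij}(s)$ is the least codimension of a subspace on which $A_j\preceq\frac{1+s}{1-s}A_i$. Since $(\frac{2+s}{2-s})^2\le\frac{1+s}{1-s}$, we have $\nu_{13}(s)\le\nu_{12}(s/2)+\nu_{23}(s/2)$, and similarly for $\nu_{31}$. Integration gives (i). By interlacing, restriction lowers each count by an amount between $0$ and $k-k_0$, which gives (ii).

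For (iii), let $v_i$ be orthonormal eigenvectors of $A_1$ with eigenvalues $x_i$. The triangle inequality gives $|\sqrt{x_i}-1|\le\|v_i^*(U-U_0)\|_{L^2}$. Square, sum, and use $\tau(x)^2\le2(\sqrt x-1)^2$. □

### Lemma 2

*Proof.* Identify polynomials with their arrays of coefficients. The upper left $rp\times rp$ block of $S$ is $G_0=m^{-1}\sum_{t=p+1}^nY_tY_t'$, and $G_0\preceq G+Y_nY_n'/m$. Block inversion and the Sherman–Morrison formula give

$$S^{-1}=a'a+\begin{pmatrix}0&0\\0&G^{-1}\end{pmatrix},\qquad S^{-1}\succeq\begin{pmatrix}G_0^{-1}&0\\0&0\end{pmatrix},$$

$$G^{-1}=(G+Y_nY_n'/m)^{-1}+d'd\preceq G_0^{-1}+d'd .$$

Let $x(\lambda)=\sum_jx_je^{-\mathrm ij\lambda}$ be square integrable with values in $\mathbb C^r$. Let $Q_j$ be the Hermitian form of $S^{-1}$ evaluated at $(x_j,\dots,x_{j+p})$. The three relations above imply

$$Q_j\le\Big|\sum_ia_ix_{j+i}\Big|^2+\Big|\sum_id_ix_{j+1+i}\Big|^2+Q_{j+1}.$$

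Sum over $j\ge0$, noting that $Q_j\to0$. With $M=a^*a+d^*d$, Parseval's identity gives $Q_0\le\int x^*Mx\,d\mu$.

Now let $h>0$, take $x=(M+hI)^{-1}c^*$, and put $T=\int c(M+hI)^{-1}c^*d\mu$. Then $Q_0\le T$ and

$$T=\sum_{i=0}^pc_ix_i\le(cSc')^{1/2}Q_0^{1/2}\le(cSc')^{1/2}T^{1/2}.$$

Thus $T\le cSc'$. Let $h\downarrow0$. □

### Lemma 3

*Proof.* For an interval $J\subset\{p,\dots,n\}$, let $P^J$ be the orthogonal projection of $\mathbb R^{\{p,\dots,n\}}$ onto

$$\Big\{v:\ v_t=0\text{ for }t\notin J,\ \ \sum_tv_tY_t=0\Big\}.$$

Put $T(J)=\sum_t(n-t)P^J_{tt}$. Adding one point to $J$ adds to $P^J$ a projection of rank at most one. Since $0\le n-t\le m$,

$$T([p,n-1])\le T([p,n])\le T([p+1,n])+m .$$

Stationarity gives $EP^{[p,n-1]}_{tt}=EP^{[p+1,n]}_{t+1,t+1}$ for $p\le t<n$. Therefore

$$ET([p,n-1])=ET([p+1,n])+E\operatorname{tr}P^{[p+1,n]}\ge ET([p+1,n])+m-rp .$$

The nonnegative variable $T([p,n])-T([p,n-1])$ thus has expectation at most $rp$.

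On $\mathcal E$, define $v_t=-m^{-1/2}d(B)X_t$ for $p\le t<n$, and $v_n=(1+Y_n'G^{-1}Y_n/m)^{-1/2}$. The definitions of $d$ and $G$ give $|v|=1$ and $\sum_tv_tY_t=0$. For $t<n$, the entry $v_t$ is a linear function of $Y_t$ that does not depend on $t$, so $v$ is orthogonal to the range of $P^{[p,n-1]}$. Hence $P^{[p,n]}-P^{[p,n-1]}=vv'$, and

$$T([p,n])-T([p,n-1])=\sum_t(n-t)v_t^2 .$$

This is the quantity in the lemma. □

### Lemma 4

We use the following standard properties of the McMillan degree, with poles at infinity counted; see Kailath (1980) or Bart et al. (2008).

- The degree is subadditive under sums and products.
- It is unchanged by inversion, by translation of $z$, and by the map $R\mapsto R(1/\bar z)^*$.
- A polynomial of degree $p$ with $k$ columns has McMillan degree at most $kp$.
- The degree of $\operatorname{tr}R$ is at most that of $R$.
- If $R$ has no pole at $0$, then $R(z)=R(0)+zA_1(I-zA)^{-1}A_2$. Here $A$ is square of order $\deg R$, and its eigenvalues are the reciprocals of the poles.

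Low-rank Hankel matrices are a familiar tool for sums of exponentials; see for example Chen and Chi (2014). Martingale inequalities in $\ell^q$ were used under physical dependence by Zhang and Wu (2017).

*Proof.* **Step 1: Hankel matrices.** For a sequence of matrices $y_k$, put $\check y_j=N^{-1/2}\sum_ky_kz_k^{-j}$. Write $R_k=R(z_k)$, where $R\in\mathcal R$ has either of the two shapes. Suppose first that $R$ has no pole at $0$. When $z^N=1$ we have $(I-zA)^{-1}=\sum_{j=0}^{N-1}z^jA^j(I-A^N)^{-1}$, so

$$\check R_j=N^{1/2}A_1A^{j-1}(I-A^N)^{-1}A_2,\qquad1\le j\le N-1 .$$

Every block Hankel matrix formed from these terms therefore has rank at most $D$. The same holds when $R$ has a pole at $0$, as one sees by considering $R(z+h)$ and letting $h\to0$.

Partition $\{1,\dots,N-1\}$ into the maximal dyadic intervals $J=[j_0,j_0+\ell)$ whose distance from $\{0,N\}$ is at least $2\ell-1$. Let $J^+=[j_0-\ell+1,\,j_0+2\ell-2]$. By maximality, the points of $J^+$ lie at distance between $\ell$ and $7\ell$ from $\{0,N\}$. So there are at most $C$ intervals of each length, and the sets $J^+$ have bounded overlap. Define

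$$\mathcal H_J(x)=[x_{j_0-\ell+1+i+l}]_{0\le i<\ell,\ 0\le l<2\ell-1}.$$

Only indices in $J^+$ occur here. Each occurs at most $\ell$ times, and those in $J$ occur exactly $\ell$ times.

Let $y_k$ be either $\xi_k$ or $\eta_k=\xi_k\xi_k^*-I$. By Parseval's identity,

$$\sum_k\operatorname{tr}(R_k^*y_k)=\operatorname{tr}(\check R_0^*\check y_0)+\sum_JT_J,\qquad T_J=\ell^{-1}\operatorname{tr}\{\mathcal H_J(\check R)^*\mathcal H_J(\mathbb 1_J\check y)\}.$$

For $\zeta^{3\ell}=1$, put $U_{J,\zeta}=\ell^{-1/2}\sum_{j\in J}\check y_j\zeta^j$. For $2\le q\le\infty$, let $s_J(q)$ be the $\ell^q$ norm of the list of all singular values of these $3\ell$ matrices.

Up to the order of its rows, $\mathcal H_J(\mathbb 1_J\check y)$ is a submatrix of a block circulant with Fourier blocks $\ell^{1/2}U_{J,\zeta}$. Its Schatten $q$-norm is therefore at most $\ell^{1/2}s_J(q)$. In the same way, using a circulant of order $N$, we get $\rho(\mathcal H_J(\check R))\le N^{1/2}\max_k\rho(R_k)$. Hölder's inequality for Schatten norms and the rank bound now give

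$$|T_J|\le D^{1/2-1/q}s_J(q)\Big(\sum_{j\in J^+}|\check R_j|^2\Big)^{1/2},\tag{11}$$

$$|T_J|\le D(N/\ell)^{1/2}s_J(\infty)\max_k\rho(R_k).\tag{12}$$

By (11) and the Cauchy–Schwarz inequality, we may take for $V_N$ the sum, over the two choices of $y$, of

$$C|\check y_0|^2+CD^{1-2/q}\sum_Js_J(q)^2.\tag{13}$$

**Step 2: moment bounds.** Let $2\le q<\infty$, and let $|\cdot|_q$ be the $\ell^q$ norm of a vector. Proposition 2.1 and Theorem 4.1 of Pinelis (1994) imply that, for vector martingale differences $M_j$ and $\nu\in\{2,4\}$,

$$\Big\|\,\Big|\sum_jM_j\Big|_q\Big\|_{L^\nu}^2\le Cq\sum_j\big\|\,|M_j|_q\big\|_{L^\nu}^2 .$$

If $Q$ is an integrable function of $Z_1,\dots,Z_N$, then $Q-EQ$ is the sum of the martingale differences $E[Q-Q^{\{j\}}\mid\epsilon_i,\,i\le j]$.

Let $\alpha_t$ be deterministic vectors. For $Q=\sum_t\alpha_tZ_{t,i}$, the $L^4$ norm of $|Q-Q^{\{j\}}|_q$ is at most $\sum_t|\alpha_t|_q\delta(t-j)$. Young's convolution inequality therefore yields

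$$\Big\|\,\Big|\sum_{t=1}^N\alpha_tZ_{t,i}\Big|_q\Big\|_{L^4}^2\le Cq\,\Theta^2\sum_t|\alpha_t|_q^2.\tag{14}$$

Next let $\alpha_h$ be $N$-periodic, put $\sigma^2=\sum_{h=0}^{N-1}|\alpha_h|_q^2$, and let $Q=\sum_{s,t=1}^N\alpha_{s-t}Z_{s,i}Z_{t,l}$. We have

$$Q-Q^{\{j\}}=\sum_s(Z_{s,i}-Z_{s,i}^{\{j\}})\sum_t\alpha_{s-t}Z_{t,l}+\sum_t(Z_{t,l}-Z_{t,l}^{\{j\}})\sum_s\alpha_{s-t}Z_{s,i}^{\{j\}} .$$

By Hölder's inequality and (14), the $L^2$ norm of $|Q-Q^{\{j\}}|_q$ is at most $Cq^{1/2}\Theta\sigma\sum_{s=1}^N\delta(s-j)$. Since $\sum_j\{\sum_{s=1}^N\delta(s-j)\}^2\le N\Theta^2$,

$$E|Q-EQ|_q^2\le Cq^2\Theta^4N\sigma^2.\tag{15}$$

With time indices taken modulo $N$ in $\{1,\dots,N\}$,

$$\check\xi_j=Z_j,\qquad\check\eta_j=N^{-1/2}\sum_{t=1}^N\{Z_{t+j}Z_t'-E(Z_{t+j}Z_t')\}.$$

Fix one entry of $U_{J,\zeta}$ and regard it as a vector indexed by $\zeta$. By (14) or (15), its squared $\ell^q$ norm has expectation at most $Cq^2\Theta^4(3\ell)^{2/q}$. The Schatten $q$-norm is at most the Frobenius norm. By Minkowski's inequality, $s_J(q)^2$ is then at most the sum of these squared norms over the entries. Hence

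$$Es_J(q)^2\le Cr^2q^2\Theta^4\ell^{2/q}.$$

Similarly, $E|\check y_0|^2\le Cr^2\Theta^4$. As $\sum_J\ell^{2/q}\le CqN^{2/q}$, (13) gives

$$EV_N\le Cr^2\Theta^4q^3D(N/D)^{2/q}.$$

The first bound follows on taking $q=2\log(eN/p)$.

**Step 3: Gaussian series.** Now $\mathbf Z=(Z_1,\dots,Z_N)$ has independent standard normal entries. Put $\bar r=r+\log N$. There are at most $3N$ pairs $(J,\zeta)$ and at most $C\log N$ intervals $J$.

For $y=\xi$, the real and imaginary parts of $U_{J,\zeta}$ are Gaussian vectors with covariance at most $I$. Thus $E\max_Js_J(\infty)^2\le C\bar r$, and (13) with $q=\infty$ contributes at most $CD\bar r\log N$ to $EV_N$.

For $y=\eta$, we have $U_{J,\zeta}=\mathbf ZM\mathbf Z'$, where $M$ has zero diagonal, $|M|=1$ and $\rho(M)\le(\ell/N)^{1/2}$. Apply the Hanson–Wright inequality and a $1/4$-net of the unit sphere of $\mathbb R^r$ (Vershynin 2018, Sections 6.2 and 4.4) to the real and imaginary parts. This gives

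$$P\Big(\rho(U_{J,\zeta})>C\{(r+x)^{1/2}+(r+x)(\ell/N)^{1/2}\}\Big)\le4e^{-x},\qquad x>0 .$$

By a union bound, the variable $\Lambda=\max_Js_J(\infty)/\max\{\bar r^{1/2},\bar r(\ell/N)^{1/2}\}$ satisfies $E\Lambda^2\le C$. Use (11) with $q=\infty$ when $\ell\le N/\bar r$, and (12) otherwise. Then

$$\sum_J|T_J|\le C\Lambda(D\bar r\log N)^{1/2}\|R\|+C\Lambda D\bar r(\log N)\max_k\rho(R_k).$$

It therefore suffices to add $C|\check\eta_0|^2+C(\Lambda+\Lambda^2)D\bar r\log N$ to $V_N$. This proves the second bound. □

### Lemma 5

*Proof.* Besides $\psi$, define on $[0,\infty)$

$$\omega(x)=\frac1{1+x\tau(x)^2/4},\qquad\chi(x)=\frac1{x+\tau(x)^2/4},$$

so that $\psi(x)=x\omega(x)$ and $\chi(x)=\psi(1/x)$. Since $x\tau(x)^2\ge x-4$, we have $\psi\le4$ and $\chi\le4$. Also $0<\omega\le1$, $\psi(x)\ge\frac45\min(1,x)$ and $|\psi-1|\le C|\tau|$.

Let $F=cb^{-1}$, so that $H=F^*F$. The function $F$ has degree at most $2rp$, and $H$ and $FF^*$ have degree at most $4rp$. Each of $\psi,\omega,\chi,\tau^2$ is a ratio of polynomials of degree at most three, without poles in $[0,\infty)$. Applied to $H$ or $FF^*$, it gives a member of $\mathcal R$ of degree at most $24rp$.

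A nonconstant scalar function $\varphi\in\mathcal R$ takes each value at most $D$ times. If it is real on the circle, its total variation there is at most $2D\sup|\varphi|$. Hence

$$\Big|\sum_k\varphi(z_k)-N\int\varphi\,d\mu\Big|\le2D\sup_{|z|=1}|\varphi|.\tag{16}$$

Write $\tilde y_k=N^{-1/2}\sum_{t=1}^Ny_tz_k^t$ for any sequence $y_t$, and let $u_t=e_t-Z_t$. Take $y_t=c(B)X_t$ for $t>p$ and $y_t=0$ otherwise. Circular and ordinary filtering agree at the times $p<t\le N$. There are therefore vector polynomials $\alpha_1,\alpha_2$ of degree at most $p$ such that, at every $z_k$,

$$c\tilde X=\tilde y+\alpha_1,\qquad b\tilde X=\tilde e+\alpha_2 .$$

These are the transient terms of Pintelon et al. (1997). Thus $\tilde y=F\tilde e+w_0$, where $w_0=F\alpha_2-\alpha_1$.

Put $\Omega=\omega(FF^*)$ and $w=F^*\Omega w_0$. Then $w\in\mathcal R$, $F^*\Omega F=\psi(H)$, and $|w|^2\le4w_0^*\Omega w_0$. Since $\Omega\preceq I$, Lemma 4 gives

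$$\begin{aligned}\sum_{t=p+1}^N|c(B)X_t|^2&\ge\sum_k\tilde y^*\Omega\tilde y\\&\ge\sum_k\tilde e^*\psi(H)\tilde e-2(V_N^{1/2}+\|\tilde u\|)\|w\|+\tfrac14\|w\|^2\\&\ge\sum_k\tilde e^*\psi(H)\tilde e-8W_N.\end{aligned}\tag{17}$$

The size of the transients, which may be enormous, has dropped out.

Let $R$ be $\psi(H)$ or $\psi(H)-I$. Then $R$ is Hermitian on the circle, $\rho(R)\le4$, and $R,R^2\in\mathcal R$. Lemma 4 applied to $R^2$ gives $\sum_k|R\xi_k|^2\le(\|R\|+4V_N^{1/2})^2$. Expand $\tilde e=\xi+\tilde u$, apply Lemma 4 to $R$, and use the Cauchy–Schwarz inequality for the cross term. We obtain

$$\Big|\sum_k\tilde e^*R\tilde e-\sum_k\operatorname{tr}R\Big|\le CW_N^{1/2}\|R\|+CW_N.\tag{18}$$

For (7), take $R=\psi(H)-I$. Then $\|R\|^2\le C\sum_k\operatorname{tr}\tau(H)^2$, so the right side of (18) is at most $\sum_k\operatorname{tr}\tau(H)^2+CW_N$. Insert this in (17) and use $\sum_k|\tilde e_k|^2=\sum_t|e_t|^2$. By (16), replacing the remaining sums by integrals costs at most $Cr^2p\le CW_N$.

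For (8), take $R=\psi(H)$. Then $\operatorname{tr}R=\psi(|F|^2)$ and $\|R\|^2\le4\sum_k\operatorname{tr}R$. By (17) and (18), the energy is at least $\frac12\sum_k\psi(|F|^2)-CW_N$. Now use (16) and $\psi(x)\ge\frac45\min(1,x)$. □

### Theorem 1

*Proof.* As $L\le1$, we may assume that $p\le n/4$. For $x>0$, the bounds $\psi,\chi\le4$ give

$$x-\psi(x)\le x\tau(x)^2,\qquad x^{-1}-\chi(x)\le x^{-1}\tau(x)^2 .$$

Moreover, $x+x^{-1}-2=(x+2+x^{-1})\tau(x)^2$. It follows that

$$\psi(x)+\chi(x)-2\ge2\tau(x)^2,\qquad x\ge0.\tag{19}$$

Work on $\mathcal E$, and put

$$H=(ab^{-1})^*(ab^{-1}),\qquad\kappa=db^{-1},\qquad K=\int\min(1,|\kappa|^2)\,d\mu .$$

The eigenvalues of $H$ are those of $\hat f_p^{-1}f_b$, so $\int\operatorname{tr}\tau(H)^2d\mu=rL(\hat f_p,f_b)$.

By the definition of $\hat\Sigma$, we have $\sum_{t=p+1}^n|a(B)X_t|^2=mr\le nr$. Thus (7), with $c=a$ and $N=n$, gives

$$\sum_{t=1}^n|e_t|^2+n\int\operatorname{tr}\{\psi(H)-2I-\tau(H)^2\}\,d\mu\le CW_n.\tag{20}$$

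Apply Lemma 2 to each row of $b$. Since $b(a^*a+d^*d)^{-1}b^*=(H+\kappa^*\kappa)^{-1}$ and $\chi(x)\le1/x$,

$$\sum_{t=1}^n|e_t|^2\ge m\int\operatorname{tr}\chi(H+\kappa^*\kappa)\,d\mu .$$

The eigenvalues of $H$ and $H+\kappa^*\kappa$ interlace, and their sums differ by $|\kappa|^2$. The function $\chi$ is Lipschitz and of bounded variation on $[0,\infty)$. Hence

$$|\operatorname{tr}\chi(H+\kappa^*\kappa)-\operatorname{tr}\chi(H)|\le C\min(1,|\kappa|^2),$$

and so

$$\sum_{t=1}^n|e_t|^2\ge n\int\operatorname{tr}\chi(H)\,d\mu-4rp-CnK.\tag{21}$$

Combining (19), (20) and (21) yields

$$nrL(\hat f_p,f_b)\le C(W_n+nK).\tag{22}$$

To bound $K$, apply (8) with $c=d$ to the first half of the record, that is, with $N=n_1=\lfloor n/2\rfloor$. For $t\le n_1$ we have $n-t\ge m/2$. Therefore

$$nK\le\frac Cm\sum_{t=p}^{n-1}(n-t)\{d(B)X_t\}^2+CW_{n_1}.$$

Lemma 3 and (22) now give

$$nr\,E[\mathbb 1_{\mathcal E}L(\hat f_p,f_b)]\le C(EW_n+EW_{n_1}).$$

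By (3), $EW_N\le EV_N+nr\beta_p+r^2p$ for $N\le n$. Together with Lemma 4, (6) and Lemma 1(i), this proves the first bound in (9). It also proves (10) with $\mathbb 1_{\mathcal E}$ inside the expectation.

On $\mathcal E^c$ there is a nonzero row polynomial $c$ of degree at most $p$ with $c(B)X_t=0$ for $p<t\le n$. Apply (8) to $hc$ and let $h\to\infty$. This gives $n\le CW_n$. By Markov's inequality, $P(\mathcal E^c)\le CEW_n/n\le Cr\varepsilon_p$, which completes (i).

For (ii), we may assume that $m\ge r(p+1)$, since otherwise $rp\ge n/3$ and the bound is trivial. Then $\det S$ is a nonzero polynomial in the data. Indeed, $S=I/m$ when $X_{j(p+1)}$ is the $j$th unit vector for $1\le j\le r$ and all other observations vanish. Gaussian data have a density under Assumption A, so $P(\mathcal E)=1$. □

### Theorem 2

*Proof.* (i) Let

$$\varphi(\lambda)=\Big|\frac1{p+1}\sum_{k=0}^pe^{\mathrm ik\lambda}\Big|^2,\qquad\lambda_j=\frac{2\pi j}{p+1}.$$

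The $p+1$ translates $\varphi(\lambda-\lambda_j)$ sum to one. Each equals one at its own node and zero at the other nodes.

The expected operator norm of a random symmetric $r\times r$ sign matrix is at most $C\sqrt r$. Hence there is a universal $C_1$ such that at least three quarters of these matrices have norm at most $C_1\sqrt r$. Consider tuples $M=(M_0,\dots,M_{\lfloor p/2\rfloor})$ of such matrices. A tuple is described by $\nu=(\lfloor p/2\rfloor+1)r(r+1)/2$ signs, and there are at least $2^{\nu/2}$ tuples. A Hamming ball of radius $\nu/20$ contains at most $2^{0.3\nu}$ points. A greedy choice thus gives a family $\mathcal M$ of at least $\max(2,2^{\nu/5})$ tuples whose pairwise distances exceed $\nu/20$.

For $0<\theta\le1/2$ and $M\in\mathcal M$, define the AR($p$) density $f_M$ by

$$(2\pi f_M(\lambda))^{-1}=I+\frac{\theta}{C_1\sqrt r}\sum_{|j|\le p/2}M_{|j|}\,\varphi(\lambda-\lambda_j).$$

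The second term has operator norm at most $\theta$. Every trigonometric polynomial $Q$ of degree at most $p$ satisfies $(p+1)^{-1}\sum_{j=0}^p|Q(\lambda_j)|^2\le2\int|Q|^2d\mu$. For distinct $M,\bar M\in\mathcal M$, it follows that

$$L(f_M,f_{\bar M})\ge\frac{c_0}{r}\int|f_M^{-1}-f_{\bar M}^{-1}|^2d\mu\ge\frac{c_0\theta^2\nu}{r^2(p+1)}\ge c_0\theta^2 .$$

Each $\Gamma_n(f_M)$ has its eigenvalues in $[2/3,2]$ and is within $2\theta$ of $I$ in operator norm. The Kullback–Leibler divergences between the corresponding Gaussian laws $P_M$ are therefore at most $Cnr\theta^2$. Choose $\theta^2$ to be a sufficiently small universal multiple of $\min(1,rp/n)$. Then all these divergences are at most $\frac12\log|\mathcal M|$.

Under this condition, Birgé's lemma (Massart 2007, Corollary 2.18) states that any disjoint events $A_M$ satisfy $\min_MP_M(A_M)\le2e/(2e+1)$. By Lemma 1(i), the events $\{L(\bar f,f_M)<c_0\theta^2/8\}$ are disjoint. This proves (i).

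(ii) Realize the series for all $\phi$ on one probability space, with $X_1\sim N(0,1)$ and $X_t=\phi X_{t-1}+(1-\phi^2)^{1/2}Z_t$. As $\phi\downarrow-1$, the data converge almost surely to $(X_1,-X_1,X_1,\dots)$. This vector is almost surely nonzero, also after centering, so its sample autocovariance matrices are positive definite. Each $\hat f_p^{YW}(\lambda)$ therefore has a finite positive limit. On the other hand, $f(\lambda)\to0$ for $|\lambda|<\pi$. Dominated convergence completes the proof. □

### Corollary 2

*Proof.* Let $s$ be the minimum in the statement, attained at $p_0$. We may assume that $s\le1/2$. Let $p_1$ be the least power of two with $v_{p_1}\ge s$. Then $p_1\ge p_0$, $v_{p_1}\le2s$ and $p_1\in\mathcal G$.

For $k\in\mathcal G$ with $k\ge p_1$, we have $\beta_k\le v_k/\log^2n$, and hence $\varepsilon_k\le C\Theta^4v_k/\log^2n$. There are at most $C\log n$ such orders. By Theorem 1(i) and Markov's inequality, with the stated probability they all satisfy $L(\hat f_k,f)\le v_k/16$.

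On this event, Lemma 1(i) shows that $L(\hat f_{p_1},\hat f_k)\le v_k$ for all these $k$, so $\hat p\le p_1$. A second application gives $L(\hat f_{\hat p},f)\le4v_{p_1}+v_{p_1}/4\le9s$. □

### Theorem 3

*Proof.* We may assume that $2p<n$. Consider the $mr$ linear forms given by the coordinates of $b(B)X_t$, $p<t\le n$. Their covariance matrix under $\Gamma_n(f_b)$ is the identity. Under $\Gamma_n$ it is the covariance matrix of $(e_t)_{p<t\le n}$. By (3) and Lemma 1(ii),(iii),

$$\Delta(\Gamma_n(f_b),\Gamma_n)\le2\beta_p+2p/n.\tag{23}$$

Write $(2\pi g)^{-1}=c^*c$, where $c$ has degree at most $p$ and $\det c$ has no zero in the closed unit disc. Let $x=(x_1,\dots,x_n)$ vanish in its first $p$ and last $p$ blocks. The prediction error decomposition and Parseval's identity, with $N=n$, give

$$x^*\Gamma_n(g)^{-1}x=\sum_{t=p+1}^n|c(B)x_t|^2=\sum_k\tilde x_k^*(c^*c)(z_k)\,\tilde x_k .$$

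The same holds for $f_b$, with $b$ in place of $c$. Thus the two inverse covariance matrices agree with two block circulants on a subspace of codimension $2rp$. Put $H=(cb^{-1})^*(cb^{-1})$. Lemma 1(ii), used in both directions, and (16) give

$$nr\,\Delta(\Gamma_n(g),\Gamma_n(f_b))\le\sum_k\operatorname{tr}\tau(H(z_k))^2+4rp\le nrL(g,f_b)+Cr^2p .$$

Combining this with (23), (6) and Lemma 1(i) proves the first assertion. The second follows from Theorem 1 and Lemma 1(i), because the AR($p$) density that defines $\hat\Gamma_n^{AR}$ is within loss $1/n$ of $\hat f_p$. □

## References

Bart H, Gohberg I, Kaashoek MA and Ran ACM. 2008. *Factorization of Matrix and Operator Functions: The State Space Method*. Birkhäuser, Basel

Berk KN. 1974. Consistent autoregressive spectral estimates. *Annals of Statistics*, 2, 489–502

Chen Y and Chi Y. 2014. Robust spectral compressed sensing via structured matrix completion. *IEEE Transactions on Information Theory*, 60, 6576–6601

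Dahlhaus R. 1988. Small sample effects in time series analysis: a new asymptotic theory and a new estimate. *Annals of Statistics*, 16, 808–841

Hosking JRM. 1981. Fractional differencing. *Biometrika*, 68, 165–176

Jirak M and Köstenberger G. 2024. Sharp oracle inequalities and universality of the AIC and FPE. arXiv:2406.13513

Kailath T. 1980. *Linear Systems*. Prentice Hall, Englewood Cliffs, NJ

Kay SM. 1988. *Modern Spectral Estimation*. Prentice Hall, Englewood Cliffs, NJ

Lepski OV. 1990. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and its Applications*, 35, 454–466

Lewis R and Reinsel GC. 1985. Prediction of multivariate time series by autoregressive model fitting. *Journal of Multivariate Analysis*, 16, 393–411

Massart P. 2007. *Concentration Inequalities and Model Selection*. Springer, Berlin

McMurry TL and Politis DN. 2015. High-dimensional autocovariance matrices and optimal linear prediction. *Electronic Journal of Statistics*, 9, 753–788; Rejoinder, 811–822

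Morf M, Dickinson B, Kailath T and Vieira A. 1977. Efficient solution of covariance equations for linear prediction. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 25, 429–433

Ostrovskii DM. 2024. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383

Pinelis I. 1994. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1679–1706

Pintelon R, Schoukens J and Vandersteen G. 1997. Frequency domain system identification using arbitrary signals. *IEEE Transactions on Automatic Control*, 42, 1717–1720

Shibata R. 1981. An optimal autoregressive spectral estimate. *Annals of Statistics*, 9, 300–306

Simchowitz M, Mania H, Tu S, Jordan MI and Recht B. 2018. Learning without mixing: towards a sharp analysis of linear system identification. *Proceedings of Machine Learning Research*, 75, 439–473

Tjøstheim D and Paulsen J. 1983. Bias of some commonly-used time series estimates. *Biometrika*, 70, 389–399

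Vershynin R. 2018. *High-Dimensional Probability*. Cambridge University Press, Cambridge

Wang J and Politis DN. 2021. Consistent autoregressive spectral estimates: nonlinear time series and large autocovariance matrices. *Journal of Time Series Analysis*, 42, 580–596

Whittle P. 1963. On the fitting of multivariate autoregressions, and the approximate canonical factorization of a spectral density matrix. *Biometrika*, 50, 129–134

Wiener N and Masani P. 1957. The prediction theory of multivariate stochastic processes, I. *Acta Mathematica*, 98, 111–150

Wu WB. 2005. Nonlinear system theory: another look at dependence. *Proceedings of the National Academy of Sciences*, 102, 14150–14154

Zhang D and Wu WB. 2017. Gaussian approximation for high dimensional time series. *Annals of Statistics*, 45, 1895–1919
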